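# Two-Round Repeated Sales with Almost Sophisticated Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller without commitment power offers a non-durable good twice to one buyer with a private, persistent value. Patel, Pountourakis and Taggart showed that the classical equilibrium of this game withstands a small fraction of completely myopic buyers. This paper asks what happens when buyers are only *slightly* myopic. Each buyer has a private discount factor, and we assume throughout that the revenue curve $R$ is smooth with $R''<0$.

The classical prediction does not withstand this perturbation. We show that the worst-case revenue over all joint distributions of value and patience is exactly $\max_p R(p)+\max_p pR'(p)$. It is approached, in every equilibrium, by populations whose discount factors are all arbitrarily close to one. When patience is independent of value, we find the interval of possible limit revenues as impatience vanishes. We also characterize the bounded distributions of interest rates under which the classical revenue survives as rates are scaled to zero; no atomless distribution qualifies. In the worst case over value distributions, slight impatience costs the seller half of the classical revenue. By contrast, an independent mixture of fully myopic and fully patient buyers never costs more than a quarter in threshold equilibrium.

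## 1 Introduction

A seller who records purchases can price on them. A customer who bought yesterday has revealed a high value and can be charged more today, and a customer who foresees this may decline a price he could afford. The basic model of this interaction is the two-round game of Hart and Tirole [9]. In its classical equilibrium, the seller repeats her first price after a rejection and raises it after a purchase [5, 6].

Patel, Pountourakis and Taggart [13] test this prediction by adding *naive* buyers, who ignore the future. The classical price structure survives a small naive fraction, although revenue falls slightly. They name intermediate levels of patience as a direction for future work.

This paper studies the perturbation complementary to theirs. Instead of making a few buyers very impatient, we make every buyer very patient. This is the natural case when the rounds are close together: each buyer's interest rate between rounds is small, but the rates differ.

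One might expect a negligible effect. However, in the classical equilibrium, every buyer whose value lies between the two second-round prices is indifferent between buying now and buying later. The usual threshold refinement breaks these ties by value. Small interest rates break them by patience as well, and in the limit only the *ratios* of the rates matter. A purchase then says less about value, and the resulting loss need not vanish with the rates.

### 1.1 Model and Contributions

The buyer has a value $v\sim F$ and a private interest rate $z\in[0,\infty]$, so he discounts the second round by $1/(1+z)$. The seller does not discount. The naive and sophisticated buyers of [13] have $z=\infty$ and $z=0$. We assume that $R(p)=p(1-F(p))$ is twice continuously differentiable with $R''<0$ on $[0,1]$. Let $R^*$ be its maximum, and let $\mathrm{Rev}_S$ be the classical revenue.

**Results: Arbitrary Patience.** For every joint law of $(v,z)$, every equilibrium earns at least
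$$\mathrm{Rev}_C=R^*+\max_p\,pR'(p).$$
This is tight for every $F$. There are populations with $0<z\le\eta$ all of whose equilibria earn $\mathrm{Rev}_C+O(\sqrt\eta)$ (Theorem 1). In these populations, buyers with higher values are more patient, and in the limit the purchase history is worthless to the seller.

**Results: Independent Patience.** Suppose $z$ is positive and independent of $v$. As the largest rate tends to zero, the possible limit revenues form an explicit interval $[\mathrm{Rev}_I,\mathrm{Rev}_S]$, with $\mathrm{Rev}_C<\mathrm{Rev}_I<\mathrm{Rev}_S$ (Theorem 2). If a fixed bounded distribution of rates is scaled to zero, the classical revenue survives exactly when the distribution has a large enough atom at its highest rate. The required mass is the inverse elasticity of demand at the (largest) classical threshold (Theorem 3).

**Results: Slight versus Complete Naivete.** In the worst case over $F$, vanishing impatience leaves the seller exactly half of $\mathrm{Rev}_S$, even under independence (Theorem 4). In the two-round model of [13], every threshold equilibrium keeps at least $3/4$ of $\mathrm{Rev}_S$, and this constant cannot be raised above $7/9$ (Theorem 5). Slight naivete can therefore do more harm than complete naivete.

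### 1.2 Related Work

Repeated sales without commitment are studied in [9, 14, 5, 10] and surveyed in [6]. The closest work is [13], from which we take the model, the concavity assumption and the notion of a continuation. That paper shows that naive buyers can reduce revenue, but does not bound the loss. Our results are consistent with its robustness theorem, which concerns a different perturbation.

Earlier comparisons of myopic and forward-looking consumers include Taylor [15] and Acquisti and Varian [1]. Unequal or heterogeneous patience has mostly been studied with seller commitment [2, 4, 12, 16]. The discontinuity found here comes from the seller's need to best respond in the second round.

Three ideas come from elsewhere. Laffont and Tirole [11] showed that ratchet models have continuation equilibria that do not partition types into intervals. Resolving indifference by small private payoff shocks goes back to Harsanyi [8]. The continuation in Proposition 2 splits the market without raising monopoly profit, using equal-revenue demand as in Bergemann, Brooks and Morris [3]. In their work a designer chooses the split. Here it must be the buyer's equilibrium response, and in Theorem 1 one population forces such a split, up to vanishing error, after every first price.

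## 2 Notation and Preliminaries

**Game Description.** The seller posts a price $p$, which the buyer accepts or rejects. She then posts $p^{\mathcal A}$ after an acceptance or $p^{\mathcal R}$ after a rejection, and the buyer buys if his value is at least that price. The seller maximizes total revenue. The buyer weights second-round utility by $\beta=1/(1+z)$. Write $q=1-F$, so that $R(p)=pq(p)$.

**Assumption 1.** $F$ is atomless with support $[0,1]$, and $R$ is twice continuously differentiable with $R''<0$ on $[0,1]$.

This assumption is in force throughout. Let $p^*$ be the monopoly price and $f$ the density. The function
$$\kappa(p)=R(p)-pR'(p)=p^2f(p)$$
is strictly increasing, with $\kappa(0)=0$ and $\kappa(p^*)=R^*$. The density is continuous, positive and bounded by some $M$. Constants in $O(\cdot)$ depend only on $F$.

**Populations.** A *population* is a joint law of $(v,z)$ with $v\sim F$. It is *$\eta$-patient* if $z\le\eta$ almost surely, and *independent* if $z$ is independent of $v$.

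**Continuations.** Fix $p$. For $D\in\{\mathcal A,\mathcal R\}$, let $q_D(r)$ be the probability that the buyer makes decision $D$ and has $v\ge r$. Define
$$y=q_{\mathcal A}(0),\qquad R_D(r)=rq_D(r),\qquad \rho_D=\max_rR_D(r),\qquad u_D(v)=\mathbb E(v-p^D)^+ .$$
A *continuation* at $p$ is an acceptance rule and two random prices such that:

1. each $p^D$ is supported on maximizers of $R_D$;
2. the buyer accepts if $v-p>\beta\,(u_{\mathcal R}(v)-u_{\mathcal A}(v))$, and rejects if the reverse strict inequality holds.

Its revenue is $\mathrm{Rev}=py+\rho_{\mathcal R}+\rho_{\mathcal A}$. It is *trivial* if $y\in\{0,1\}$.

**Equilibrium.** A perfect Bayesian equilibrium (PBE) specifies a continuation after every $p$, and the seller chooses $p$ optimally. To bound the revenue of all PBE from below, it suffices to bound all continuations at one price. To bound it from above, it suffices to bound all continuations at all prices. We impose no refinement unless we say so. In a *threshold* PBE, buyers with $z=0$ accept exactly when their value exceeds a cutoff.

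**Lemma 1.** Every population has a PBE.

### 2.1 Revenue Benchmarks

For $y\in[0,1]$, let $\Lambda(y)=\max_r(R(r)-ry)$. The maximizer solves $R'(r)=y$, so $\Lambda(R'(p))=\kappa(p)$ for $p\le p^*$. Define
$$L(a)=\Lambda(q(a)),\qquad e(a)=\frac{q(a)}{af(a)}.$$
Here $L(a)$ is the monopoly revenue from the buyers below $a$, and $e$ is the inverse elasticity of demand. Since $1/e=1-R'/q$, the function $e$ decreases strictly from $1$ to $0$ on $[p^*,1]$.

On $[p^*,1]$, define three continuous, strictly increasing functions:
$$\Psi_S=L,\qquad \Psi_I=(1-e)L,\qquad \Psi_C=R^*-R.$$
The subscripts stand for sophisticated, independent and correlated. For each $x\in\{S,I,C\}$, put
$$\Phi_x(a)=R(a)+R\big(\kappa^{-1}(\Psi_x(a))\big),\qquad \mathrm{Rev}_x=\max_a\Phi_x(a).$$
The threshold equilibrium of the fully sophisticated game earns $\mathrm{Rev}_S$ [5, Section 3.1]. Substituting $p=\kappa^{-1}(\Psi_C(a))$ gives $\mathrm{Rev}_C=R^*+\max_ppR'(p)$. Finally, a fully naive population yields
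$$\mathrm{Rev}_N=\max_p\,\big[R(p)+L(p)+R(\max(p,p^*))\big].$$

**Lemma 2.** $R^*<\mathrm{Rev}_C<\mathrm{Rev}_I<\mathrm{Rev}_S<2R^*$, and every maximizer of each $\Phi_x$ lies in $(p^*,1)$.

Both lemmas are proved in Appendix A.

## 3 Warmup: Linear Demand

Let $v\sim U[0,1]$. In the classical equilibrium, the seller posts $p=3/10$, buyers above $2p$ accept, and the second-round prices are $p$ and $2p$. Revenue is $R(p)+R(2p)=9/20$.

Now give a third of the buyers the rate $4\eta$ and the rest the rate $\eta$, independently of value. Suppose a rejection lowers the price by $d$. A buyer who wants one unit buys it now if $z(v-p)\ge d$. The two classes therefore have thresholds satisfying
$$4\eta(t_1-p)=d=\eta(t_2-p).$$
As $\eta\to0$ the discount $d$ vanishes, but $t_2-p=4(t_1-p)$ continues to hold. Optimality of the reject price requires the average threshold to tend to $2p$. This gives $t_1=4p/3$ and $t_2=7p/3$. Near the optimal $p$, the seller charges $t_2$ after a purchase. She earns $R(p)+R(7p/3)$, which is at most $25/58$.

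**Proposition 1.** For this population, the revenue of every PBE tends to $25/58$ as $\eta\to0$.

The proof is in Appendix C. The table compares this outcome with the benchmarks.

| Population | Revenue |
|---|---|
| All naive | $4/7\approx0.571$ |
| All sophisticated (threshold PBE) | $9/20=0.450$ |
| Worst naive–sophisticated mixture [13] | $\approx0.436$ |
| Rates $\eta$ and $4\eta$ as above, $\eta\to0$ | $25/58\approx0.431$ |
| Worst independent rates, $\eta\to0$ | $\mathrm{Rev}_I\approx0.405$ |
| Worst population | $\mathrm{Rev}_C=3/8$ |

Two almost identical classes of buyers already cost the seller more than any fraction of naive buyers does.

## 4 Arbitrary Patience: General Analysis

### 4.1 Basic Structural Results

Let $p_L$ be the lowest point in the support of $p^{\mathcal R}$. When $y>0$, let $w$ be the essential infimum of the accepting buyers' values.

**Lemma 3.** In every continuation, almost no buyer with $v<p$ accepts. If $y<1$, then
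$$\mathbb E\,p^{\mathcal R}\le p,\qquad R'(p_L)=y,\qquad \rho_{\mathcal R}=\kappa(p_L).$$

*Proof.* Suppose $y>0$. Prices below $w$ are not optimal after an acceptance, so $u_{\mathcal A}(w)=0$. Accepting buyers satisfy $v-p\ge-u_{\mathcal A}(v)$. Letting $v\to w$ gives $w\ge p$.

Suppose $y<1$, and let $w'$ be the essential supremum of the rejecting buyers' values. All reject prices are at most $w'$. Rejecting buyers satisfy $v-p\le u_{\mathcal R}(v)$, so $w'-p\le u_{\mathcal R}(w')=w'-\mathbb Ep^{\mathcal R}$. Thus $p_L\le\mathbb Ep^{\mathcal R}\le p$.

Finally, $R_{\mathcal R}(r)\ge R(r)-ry$, with equality for $r\le p$. Hence $p_L$ maximizes $R(r)-ry$. ∎

If $y=1$ then $p=0$, so trivial continuations earn $R^*$. For $0<p\le1$, the lemma and concavity give
$$y\ge R'(p),\qquad \mathrm{Rev}=R(p_L)+(p-p_L)y+\rho_{\mathcal A}\ \ge\ R(p)+\rho_{\mathcal A}.\tag{1}$$

When buyers are patient, a rejection cannot lower the price by much.

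**Lemma 4.** For an $\eta$-patient population with $\eta\le1$, every nontrivial continuation satisfies
$$p-\mathbb Ep^{\mathcal R}\le\eta,\qquad p-p_L=O(\sqrt\eta),\qquad \mathrm{Rev}\le\mathrm{Rev}_S+O(\sqrt\eta).$$

*Proof.* Since $\beta\ge1-\eta$, accepting buyers satisfy $v-p\ge u_{\mathcal R}(v)-\eta-u_{\mathcal A}(v)$. Letting $v\to w$ and rearranging gives
$$(p-\mathbb Ep^{\mathcal R})+\mathbb E(p^{\mathcal R}-w)^+\le\eta .$$
Both terms are nonnegative. Let $k=\min|R''|$. Every $r$ in the support of $p^{\mathcal R}$ satisfies
$$\rho_{\mathcal R}=R(r)-ry+r\big(y-q_{\mathcal A}(r)\big)\le\rho_{\mathcal R}-\tfrac k2(r-p_L)^2+M(r-w)^+ .$$
Hence $\mathbb E(p^{\mathcal R}-p_L)^2\le2M\eta/k$, which gives $p-p_L=O(\sqrt\eta)$.

Let $q(t)=y$ and $t'=\max(t,p^*)$. Then $\rho_{\mathcal A}\le\max_r r\min(y,q(r))=R(t')$, and $\kappa(p_L)=L(t)\le L(t')$. So $R(p_L)+\rho_{\mathcal A}\le\Phi_S(t')$, and (1) completes the proof. ∎

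### 4.2 Main Results

We first show how much depends on the threshold refinement in the classical game.

**Proposition 2.** If all buyers have $z=0$, the set of PBE revenues is $[\mathrm{Rev}_C,\mathrm{Rev}_S]$.

The proof, in Appendix A, builds at each $p<p^*$ a continuation in which $p^*$ is optimal after both decisions. Such an equilibrium might seem to be an artifact of exact indifference. The next theorem shows that its revenue is forced, in all equilibria, by a nearby population.

**Theorem 1.**

1. For every population, every PBE earns between $\mathrm{Rev}_C$ and $\mathrm{Rev}_N$.
2. For $0<\eta\le1$, let a buyer with value $v$ have rate $z=\eta\exp(-v/\eta)$. Every PBE of this $\eta$-patient population earns at most $\mathrm{Rev}_C+O(\sqrt\eta)$.

*Proof.* (1) Let the seller post a maximizer of $pR'(p)$. She collects at least $pR'(p)$ in the first round by (1). In the second she collects $\rho_{\mathcal R}+\rho_{\mathcal A}\ge R_{\mathcal R}(p^*)+R_{\mathcal A}(p^*)=R^*$.

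For the upper bound, a nontrivial continuation earns $py+p_L(q(p_L)-y)+\rho_{\mathcal A}$. We have $p_L\le p$, $y\le q(p)$ and $\rho_{\mathcal A}\le R(\max(p,p^*))$. So the revenue is at most $R(p)+L(p)+R(\max(p,p^*))$.

(2) Fix a nontrivial continuation. A buyer's gain from accepting has the sign of
$$g(v)=h(v)+(v-p)-u_{\mathcal R}(v)+u_{\mathcal A}(v),\qquad h(v)=\eta\exp(-v/\eta)\,(v-p).$$
On $[p+2\eta,\infty)$, the function $h$ is strictly decreasing and strictly convex.

We have $g\le0$ on the support of $p^{\mathcal R}$. Otherwise all buyers near a support point would accept, so $q_{\mathcal R}$ would be locally constant and positive, and a higher price would earn more. In the same way, $g\ge0$ on the support of $p^{\mathcal A}$.

Let $a$ be the lowest point in the support of $p^{\mathcal A}$, so that $a\ge p\ge p_L$. Let $r_1$ be the highest point in the support of $p^{\mathcal R}$ with $r_1\le a$, and put $b=\max(r_1,p+2\eta)$. We claim that every buyer with value in $(b,a)$ accepts. Assume $b<a$, and consider two cases.

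- If $p^{\mathcal R}$ has no support above $a$, then $g-h$ is constant on $[r_1,a]$. So $g$ is strictly decreasing on $[b,a]$, and $g(a)\ge0$ proves the claim.
- Otherwise let $r_2$ be the lowest support point above $a$. On $[r_1,r_2]$, $u_{\mathcal R}$ is affine and $u_{\mathcal A}$ is convex. So $g$ is strictly convex on $[b,r_2]$, and $g(a)\ge0\ge g(r_2)$ proves the claim.

Thus any rejecting buyer with value in $(r_1,a)$ has value in $[p_L,p+2\eta]$. By Lemma 4,
$$\rho_{\mathcal R}+\rho_{\mathcal A}-R(a)=r_1q_{\mathcal R}(r_1)-aq_{\mathcal R}(a)\le q_{\mathcal R}(r_1)-q_{\mathcal R}(a)=O(\sqrt\eta).$$
Second-round revenue is therefore at most $R^*+O(\sqrt\eta)$. First-round revenue is $py=p_LR'(p_L)+O(\sqrt\eta)$. Adding the two gives the bound. ∎

In particular, for every $\eta>0$, the infimum of revenue over $\eta$-patient populations equals the infimum over all populations. Knowing that buyers are almost sophisticated does not improve the seller's guarantee.

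## 5 Independent Patience

Theorem 1 uses correlation between value and patience. We now show that the discontinuity persists without it. Throughout this section the population is independent and $0<z\le\eta\le1$.

### 5.1 Thresholds

Write $d=p-\mathbb Ep^{\mathcal R}$, and let $\bar r$ be the highest point in the support of $p^{\mathcal R}$. We set $q=0$ above $1$.

**Lemma 5.** In every nontrivial continuation:

1. The accept price is a constant $a$, and $\bar r\le p^*\le a<1$.
2. Buyers with rate $z$ use a threshold $t_z\in(p,a+\eta)$, which is nonincreasing in $z$. Hence $R(a)-O(\eta)\le\rho_{\mathcal A}\le R(a)$.
3. For $v\in[\bar r,a]$, we have $t_z\le v$ if and only if $z(v-p)\ge d$.
4. $\Pr[t_z<a]\le e(a)$ and $\Pr[t_z\le a]\ge e(a)-O(\eta)$.
5. $\kappa(p_L)\ge\Psi_I(a)$.

*Proof.* The gain from accepting has the sign of $z(v-p)-\psi(v)$, where
$$\psi(v)=u_{\mathcal R}(v)-u_{\mathcal A}(v)-(v-p)$$
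is nonincreasing. So each rate has a threshold $t_z$, the unique root of this expression.

Given thresholds, we can write
$$R_{\mathcal A}(r)=\mathbb E\min\big(rq(t_z),R(r)\big),\qquad R_{\mathcal R}(r)=\mathbb E\big(R(r)-rq(t_z)\big)^+ .$$
The first curve is strictly increasing on $[0,\max(w,p^*)]$ and strictly concave on $[w,1]$. The second is strictly decreasing above $p^*$ wherever it is positive. This proves part 1.

We have $\psi(p)=u_{\mathcal R}(p)$. If this were zero, then $p_L=p$ and every threshold would equal $p$. That would give $y=q(p)>R'(p)$, contradicting Lemma 3. So $t_z>p$, and $t_z$ is nonincreasing in $z$. For $v\ge\bar r$ we have $\psi(v)=d-(v-a)^+$, and $d\le\eta$ by Lemma 4. Parts 2 and 3 follow.

The one-sided first-order conditions at $a$ are
$$af(a)\Pr[t_z<a]\le q_{\mathcal A}(a)\le af(a)\Pr[t_z\le a].$$
Since $q(a+\eta)\le q_{\mathcal A}(a)\le q(a)$ and $af(a)\ge R^*$, part 4 follows. At least a fraction $1-e(a)$ of the buyers thus have $t_z\ge a$. So $R_{\mathcal R}(r)\ge(1-e(a))\,r\,(q(r)-q(a))$ for all $r$, and maximizing over $r$ gives part 5. ∎

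Part 4 is the key restriction. If more than a fraction $e(a)$ of the buyers just below $a$ have accepted, the seller prefers to cut her price. A large class of equally impatient buyers therefore keeps the accept price down.

**Lemma 6.** Suppose the highest rate in the support has probability $m$. If $t\in[p^*,1]$ and $e(t)\le m$, then every PBE earns at least $\Phi_S(t)-O(\eta)$.

*Proof.* The case $t=1$ holds because $\Phi_S(1)=R^*$. Otherwise let the seller post the price $p$ with $R'(p)=q(t)$, so that $y\ge q(t)$. If $a>t$, then $y>q(a)$, so a positive mass of thresholds lies below $a$. These include the threshold of the highest rate. Then $m\le e(a)<e(t)$, a contradiction. So $a\le t$, and (1) gives $\mathrm{Rev}\ge R(p)+R(t)-O(\eta)$. ∎

For upper bounds we pass to limits. Any sequence of nontrivial continuations with $\eta\to0$ has a subsequence along which $p\to\hat p$ and $a\to\hat a$. By Lemmas 3–5, we have $p_L\to\hat p$, $\hat p\le p^*\le\hat a$, and $y\to R'(\hat p)\ge q(\hat a)$. Consequently
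$$\mathrm{Rev}\to R(\hat p)+R(\hat a)\le\Phi_S(\hat a),\tag{2}$$
with equality only if $R'(\hat p)=q(\hat a)$.

### 5.2 Main Results

**Theorem 2.**

1. For every independent population with $0<z\le\eta\le1$, every PBE earns between $\mathrm{Rev}_I-O(\eta)$ and $\mathrm{Rev}_S+O(\sqrt\eta)$.
2. For every $X\in[\mathrm{Rev}_I,\mathrm{Rev}_S]$, there are such populations, one for each $\eta$, whose PBE revenues all tend to $X$ as $\eta\to0$.

*Proof of part 1.* The upper bound is Lemma 4. For the lower bound, let $a^\circ$ maximize $\Phi_I$, and let the seller post $p=\kappa^{-1}(\Psi_I(a^\circ))\in(0,p^*)$. Every continuation is nontrivial, and
$$\Psi_I(a)\le\kappa(p_L)\le\kappa(p)=\Psi_I(a^\circ).$$
So $a\le a^\circ$, and (1) gives $\mathrm{Rev}\ge R(p)+R(a^\circ)-O(\eta)$. ∎

Part 2 is proved in Appendix B. The lower endpoint is approached by spreading the rates over many orders of magnitude, so that acceptance is nearly independent of value between $\bar r$ and $a$.

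We next fix the shape of the distribution of rates. Let $z=\eta Z$, where $Z$ is independent of $v$, takes values in $(0,1]$, and has $1$ in its support. Let $t^*$ be the largest maximizer of $\Phi_S$.

**Theorem 3.** If $\Pr[Z=1]\ge e(t^*)$, then all PBE revenues tend to $\mathrm{Rev}_S$ as $\eta\to0$. Otherwise there is a constant $c>0$ such that, for all small $\eta$, every PBE earns at most $\mathrm{Rev}_S-c$.

*Proof.* The first claim follows from Lemmas 4 and 6.

For the second, suppose that $\Pr[Z=1]<e(t^*)$ and that revenue tends to $\mathrm{Rev}_S$ along a sequence of continuations with $\eta\to0$. By (2), $\hat a$ maximizes $\Phi_S$ and $R'(\hat p)=q(\hat a)$. So $p^*<\hat a\le t^*$. Moreover, the mass $y-q_{\mathcal A}(a)$ of accepting buyers below $a$ tends to zero.

Choose $0<\theta<\theta'<1$ with $\Pr[Z>\theta]<e(t^*)$. By Lemma 5(4), eventually $\Pr[t_z\le a]>\Pr[Z>\theta]$. Some buyer with $Z\le\theta$ then has $t_z\le a$, so $d\le\eta\theta(a-p)$. By Lemma 5(3), a buyer therefore accepts whenever
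$$Z>\theta',\qquad v\in[p^*,a],\qquad \theta'(v-p)>\theta(a-p).$$
Since $\hat p\le p^*<\hat a$ and $\Pr[Z>\theta']>0$, the mass of these buyers is bounded away from zero. This is a contradiction. ∎

Since $t^*<1$, we have $e(t^*)>0$, so every atomless $Z$ causes a loss. For linear demand, the classical revenue survives if and only if at least two thirds of the buyers share the highest rate.

## 6 Comparative Analysis: Slight and Complete Naivete

By Theorem 1 and Lemma 2, every population leaves the seller more than half of $\mathrm{Rev}_S$. Almost sophisticated buyers can push her down to this bound.

**Theorem 4.** Over distributions satisfying Assumption 1,
$$\inf_F\frac{\mathrm{Rev}_C}{\mathrm{Rev}_S}=\inf_F\frac{\mathrm{Rev}_I}{\mathrm{Rev}_S}=\frac12 .$$

*Proof.* Take $R(p)=(1-p)\ln(1+np)/n$, which satisfies Assumption 1. Measure revenue in units of $(\ln n)/n$, and let $n\to\infty$. Then $R(p)\to1-p$ for each $p>0$. Uniformly in $p$, we have $R(p)\le1-p+o(1)$ and $pR'(p)\le1/\ln n$. In particular $R^*\to1$ and $p^*\to0$.

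For fixed $\epsilon>0$ and large $n$,
$$\mathrm{Rev}_S\ge R(\epsilon)+L(\epsilon)\ge R(\epsilon)+R(\epsilon^2)-\epsilon R(\epsilon)\to2-2\epsilon .$$
On the other hand, $1/e(a)=1-aR'(a)/R(a)\le1/(1-a)$, so $1-e(a)\le a$. With $p=\kappa^{-1}(\Psi_I(a))$, we get
$$\Phi_I(a)=R(a)+pR'(p)+(1-e(a))L(a)\le(1-a)+a+o(1)$$
uniformly in $a$. ∎

The naive buyers of [13] cannot do this much harm.

**Theorem 5.** Suppose that, independently of value, a fraction $\nu\in(0,1)$ of the buyers have $z=\infty$ and the rest have $z=0$. Every threshold PBE earns at least $\frac34\mathrm{Rev}_S$. No constant larger than $7/9$ is valid for all $F$ and $\nu$.

Threshold PBE exist in this model [13, Theorem 1]. Appendix D proves the guarantee by showing that one of four first-round prices always suffices. Appendix E gives the example. We do not determine the exact constant.

**Discussion.** Patel, Pountourakis and Taggart find that the two-round prediction is robust to naive buyers, while the infinite-horizon no-learning equilibrium is not. Under slight impatience, the ranking reverses. In the no-learning equilibrium, the price is zero until the buyer deviates and is $1$ afterwards. A buyer with $1/2\le\beta<1$ gets $\beta v/(1-\beta)\ge v$ by rejecting a positive price, and at most $v$ by accepting it. That equilibrium therefore survives every population of such buyers, whereas the two-round prediction can fail for discount factors arbitrarily close to one.

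## References

1. A. Acquisti and H. Varian. Conditioning prices on purchase history. *Marketing Science*, 2005.
2. S. Agrawal, C. Daskalakis, V. Mirrokni and B. Sivan. Robust repeated auctions under heterogeneous buyer behavior. *EC*, 2018.
3. D. Bergemann, B. Brooks and S. Morris. The limits of price discrimination. *American Economic Review*, 2015.
4. S. Bikhchandani and K. McCardle. Behavior-based price discrimination by a patient seller. *B.E. Journal of Theoretical Economics*, 2012.
5. N. Devanur, Y. Peres and B. Sivan. Perfect Bayesian equilibria in repeated sales. *Games and Economic Behavior*, 2019. arXiv:1409.3062.
6. D. Fudenberg and J. M. Villas-Boas. Behavior-based price discrimination and customer recognition. *Handbook on Economics and Information Systems*, 2006.
7. I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 1952.
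8. J. Harsanyi. Games with randomly disturbed payoffs. *International Journal of Game Theory*, 1973.
9. O. Hart and J. Tirole. Contract renegotiation and Coasian dynamics. *Review of Economic Studies*, 1988.
10. N. Immorlica, B. Lucier, E. Pountourakis and S. Taggart. Repeated sales with multiple strategic buyers. *EC*, 2017.
11. J.-J. Laffont and J. Tirole. The dynamics of incentive contracts. *Econometrica*, 1988.
12. I. Lobel. Dynamic pricing with heterogeneous patience levels. *Operations Research*, 2020.
13. R. Patel, E. Pountourakis and S. Taggart. Repeated sales with heterogeneous buyer sophistication. arXiv:2510.13088, 2025.
14. K. Schmidt. Commitment through incomplete information in a simple repeated bargaining game. *Journal of Economic Theory*, 1993.
15. C. Taylor. Consumer privacy and the market for customer information. *RAND Journal of Economics*, 2004.
16. A. Vanunts and A. Drutsa. Optimal pricing in repeated posted-price auctions. arXiv:1805.02574, 2018.

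## A Proofs of Lemmas 1 and 2 and Proposition 2

**Proof of Lemma 1.** Fix $p\in[0,1]$. The acceptance rules form a convex, weak-* compact subset of $L^\infty$ of the population. The seller chooses two distributions on $[0,1]$.

Expected payoffs are affine in each player's strategy. They are jointly continuous in the strategies and $p$, because $r\mapsto r\mathbf 1[v\ge r]$ is continuous into $L^1$ when $F$ is atomless. Such a game has a Nash equilibrium, by Glicksberg's fixed-point theorem for nonempty, convex-valued, closed correspondences on compact convex sets [7]. After a change on a null set of types, this equilibrium is a continuation.

By continuity, the set of pairs of a price and a continuation is compact. Play a revenue-maximizing pair on path, and use a Borel selection at the other prices. Prices above $1$ are rejected. After a decision of probability zero, let the seller believe $v=1$ and post $1$. This only makes that decision less attractive, and it completes a PBE. ∎

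**Proof of Lemma 2.** For $a\in(p^*,1)$, the function $e(a)R(r)+(1-e(a))\,r\,q(a)$ is uniquely maximized at $r=a$, where it equals $R(a)$. Comparing with $r=p^*$ gives
$$R^*-R(a)<(1-e(a))\big(R^*-p^*q(a)\big)\le\Psi_I(a)<\Psi_S(a).$$
So $\Phi_C<\Phi_I<\Phi_S$ on $(p^*,1)$. Both $\Phi_C$ and $\Phi_I$ equal $R^*$ at the endpoints, as does $\Phi_S$ at $1$, while $\mathrm{Rev}_C>R^*$.

Next, $\Phi_S'(p^*)=-R'(b)f(p^*)/R''(b)>0$, where $R'(b)=q(p^*)$. So all maximizers are interior, and the strict inequalities follow. Finally, $\mathrm{Rev}_S<2R^*$ because $R(a)<R^*$ at an interior maximizer. ∎

**Proof of Proposition 2.** The bounds follow from Theorem 1(1) and from Lemma 4 with $\eta=0$.

For $p\in(0,p^*)$, set $p^{\mathcal R}=p$ and $p^{\mathcal A}=a$, where $a>p^*$ solves $R(a)=R^*-\kappa(p)$. Buyers below $p$ reject, buyers above $a$ accept, and the others are indifferent. Let $v\in[p,p^*]$ reject with probability $\kappa(p)/\kappa(v)$. Let $v\in(p^*,a]$ accept with probability $R(a)/\kappa(v)$.

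Integrating against $f(v)=\kappa(v)/v^2$ gives $R_{\mathcal A}=R(a)$ on $[p^*,a]$, $R_{\mathcal R}=\kappa(p)$ on $[p,p^*]$, and $y=R'(p)$. Since $R_{\mathcal A}+R_{\mathcal R}=R\le R^*$, both prices are optimal on $[p,a]$. Below $p$ both curves are increasing. Above $a$, $R_{\mathcal A}$ is decreasing and $R_{\mathcal R}=0$. So this is a continuation, and it earns $R^*+pR'(p)\le\mathrm{Rev}_C$.

For $p=0$, let everyone accept. For $p\ge p^*$, let everyone reject. In both cases the price is $p^*$ after the prescribed decision and $1$ after the other, and revenue is $R^*$.

Use these continuations off path. On path, use the classical continuation with threshold $t\in[p^*,1]$, which earns $\Phi_S(t)$. As $t$ varies, $\Phi_S(t)$ takes every value in $[\mathrm{Rev}_C,\mathrm{Rev}_S]$. ∎

## B Proof of Theorem 2, Part 2

Fix $m\in[0,1]$. Let $z=\eta$ with probability $m$, and otherwise let $\ln(z/\eta)$ be uniform on $[-1/\eta,0]$. Define
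$$X(m)=\max\Big(\mathrm{Rev}_I,\ \max\{\Phi_S(t):t\in[p^*,1],\ e(t)\le m\}\Big).$$
This function is continuous, with $X(0)=\mathrm{Rev}_I$ and $X(1)=\mathrm{Rev}_S$. It therefore suffices to show that PBE revenues tend to $X(m)$. Part 1 and Lemma 6 give the lower bound.

For the upper bound, take limits as in (2). If $e(\hat a)\le m$, we are done. Otherwise we show that $\kappa(\hat p)\le\Psi_I(\hat a)$, which gives $R(\hat p)+R(\hat a)\le\mathrm{Rev}_I$.

Fix $\epsilon\in(0,1)$. Let $b=\max(\bar r,p+\epsilon)$ and $\pi(v)=\Pr[t_z\le v]$. By Lemma 5(4), $\pi(a)\ge e(\hat a)-o(1)$. For $v\in[b,a]$, Lemma 5(3) gives
$$\pi(a)-\pi(v)=\Pr\Big[\frac d{a-p}\le z<\frac d{v-p}\Big].$$
This interval of rates is empty or has endpoints within a factor $1/\epsilon$ of each other. Apart from the atom, its probability is thus at most $\eta\ln(1/\epsilon)$.

If the interval contained the atom, then $\pi(v)=0$ and $\pi(a)\le m+\eta\ln(1/\epsilon)$. This is impossible for small $\eta$, because $e(\hat a)>m$. So $\pi\ge e(\hat a)-o(1)$ uniformly on $[b,a]$.

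Now count the rejecting buyers above $\bar r$. Those in $(\bar r,b)$ have values in $[p_L,p+\epsilon]$, and those above $a$ have values below $a+\eta$. Hence
$$\kappa(p_L)=\bar r\,q_{\mathcal R}(\bar r)\le(1-e(\hat a))\,\bar r\,\big(q(\bar r)-q(a)\big)+M\epsilon+o(1)\le\Psi_I(\hat a)+M\epsilon+o(1).$$
Let $\eta\to0$ and then $\epsilon\to0$. ∎

## C Proof of Proposition 1

Consider a sequence of nontrivial continuations with $\eta\to0$. Pass to a subsequence along which $p$, $a$ and the thresholds $t_1\le t_2$ converge, and mark limits with hats.

With $\psi$ as in Lemma 5, we have $4\eta(t_1-p)=\psi(t_1)\ge\psi(t_2)=\eta(t_2-p)$. The identity $y=R'(p_L)$ gives $\hat t_1+2\hat t_2=6\hat p$. Together these imply $\hat t_2\le7\hat p/3$.

*Lower bound.* If $a>t_2$, then $R_{\mathcal A}=R$ near $a$, so $a=1/2$. At $p=15/58$ we therefore have $\hat a\le35/58$. The limit revenue is at least $R(15/58)+R(35/58)=25/58$.

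*Upper bound.* If $\hat a\ge3/4$, then (2) bounds the limit revenue by $\Phi_S(3/4)=27/64<25/58$. Otherwise $e(\hat a)>1/3$, so eventually $t_2\le a$ by Lemma 5(4). Passing to a further subsequence, there are two cases.

- If $\bar r>t_1$, then $p_L^2=\frac23\bar r(t_2-\bar r)\le t_2^2/6$. So $6\hat p^2\le49\hat p^2/9$, which forces $\hat p=0$. The limit revenue is then at most $1/4$.
- If $\bar r\le t_1$, then $\psi(t_1)=\psi(t_2)=d$, so $7\hat p/3=\hat t_2\le\hat a$. The limit revenue is at most $R(3\hat a/7)+R(\hat a)\le25/58$. ∎

## D Proof of Theorem 5: The Guarantee

Let $\mu=1-\nu$, and let $\tau$ denote the sophisticated buyers' threshold, so that $y=\nu q(p)+\mu q(\tau)$. Posting $p^*$ earns at least $(1+\nu)R^*$. This suffices when $\nu\ge1/2$, so assume $\nu<1/2$.

Let $t$ maximize $\Phi_S$, and let $R'(b)=q(t)$, so that $b<p^*<t<1$. Put $U=R(b)$, $V=R(t)$ and $s=q(t)/q(b)$. Then $\mathrm{Rev}_S=U+V$ and $L(t)=U(1-s)$. We bound the loss $\mathrm{Rev}_S-\mathrm{Rev}$ at three prices.

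**Price $t$.** Here $y\ge\nu q(t)$, $\rho_{\mathcal A}\ge ty$ and $\rho_{\mathcal R}\ge U-by$. So $\mathrm{Rev}\ge U+\nu(2V-sU)$, and the loss is at most
$$\lambda_1=V(1-2\nu)+\nu sU .$$

**Price $b$.** By (1), $y\ge q(t)$ and $\mathrm{Rev}\ge U+tq_{\mathcal A}(t)$. If $\tau\le t$, then $q_{\mathcal A}(t)=q(t)$. Otherwise all accepting buyers below $t$ are naive, so $q_{\mathcal A}(t)=y-\nu(q(b)-q(t))$. In both cases the loss is at most
$$\lambda_2=V\nu(1-s)/s .$$

**A lower price.** Choose $p\in(0,b)$ such that $y_0=\nu q(p)+\mu q(t)$ satisfies $\Lambda(y_0)=\mu L(t)$. Such a $p$ exists by continuity. At $p=b$, we have $\Lambda(y_0)>b(q(b)-y_0)=\mu L(t)$. At $p=0$, strict convexity of $\Lambda$ and $\Lambda(1)=0$ give $\Lambda(y_0)<\mu L(t)$.

Let $p_0$ attain $\Lambda(y_0)$. Then
$$\mu L(t)=\nu p_0\big(q(p_0)-q(p)\big)+\mu p_0\big(q(p_0)-q(t)\big).$$
The last term is at most $\mu L(t)$, so $p_0\le p$. It follows that $R(p)\ge R(p_0)\ge\mu L(t)$.

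Suppose $\tau>t$, so that $\Delta=y_0-y>0$. Then $\rho_{\mathcal R}=R(p_L)-p_Ly\le\mu L(t)+p\Delta$. But $R_{\mathcal R}(b)=\mu L(t)+b\Delta$ is larger, a contradiction. So $\tau\le t$, which gives $\rho_{\mathcal A}\ge V$ and $y\ge y_0$. Therefore
$$py+\rho_{\mathcal R}\ge R(p_0)+(p-p_0)y\ge py_0+\mu L(t)\ge\nu R(p)+\mu L(t)\ge(1-\nu^2)L(t).$$
The loss is at most
$$\lambda_3=U\big(s+\nu^2(1-s)\big).$$

**Comparison.** Normalize $U+V=1$, and suppose that all three $\lambda_i$ exceed $1/4$. From $\lambda_2>1/4$ we get $s<4V\nu/(1+4V\nu)$. Both $\lambda_1$ and $\lambda_3$ increase in $s$, so substituting this bound gives
$$G_1(\nu)=V(1-2\nu)+\frac{4UV\nu^2}{1+4V\nu}-\frac14>0,\qquad G_3(\nu)=4V(3-4V)\nu+4U\nu^2-1>0 .$$
For fixed $V$, both functions are convex in $\nu$.

We have $G_3(0)=-1$. Also $G_3(2V/3)=\frac89V^2(11-14V)-1<0$, since this expression is largest at $V=11/21$, where it is below $-0.1$. So $2V/3<\nu<1/2$. However, $G_1(1/2)=UV/(1+2V)-1/4<0$, and
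$$4\big(1+\tfrac83V^2\big)\,G_1(2V/3)=-(1-2V)^2-\tfrac49V^2(9-40V+48V^2)<0,$$
because the last quadratic has negative discriminant. Convexity gives $G_1(\nu)<0$, a contradiction. ∎

## E Proof of Theorem 5: The Example

Rescaling values and the total mass of buyers changes no revenue ratio, so we drop those normalizations. Let $s=4/9$, $\nu=5/14$ and $\mu=1-\nu$.

Choose twice continuously differentiable curves $R_n$ on $[0,H_n]$, with $R_n''<0$ and $H_n>1/s$, that vanish at both ends and satisfy:

- $R_n$ is maximized at $1$, and $R_n(r)\to\min(1,\,1-s+sr)$ for $r\in(0,1/s]$;
- $R_n'(1/s)\to0$ and $(H_n-1/s)\,R_n'(0)\to0$.

To do so, first choose $R_n$ on $[0,1/s]$, and then let it fall to zero steeply enough. We omit the index $n$ from now on.

For fixed $\sigma\in(0,s)$, the threshold with $q(t)=\sigma$ has $\Phi_S(t)\to1+\sigma/s$. Hence $\mathrm{Rev}_S\to2$.

Now take any sequence of nontrivial threshold continuations. Pass to a subsequence along which all quantities below converge and one case below applies throughout. Write $p\to\hat p$ and $q(\tau)\to\sigma\in[0,\infty]$, and put $\sigma'=\min(\sigma,s)$. All bounds below hold in the limit. We have
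$$\mathrm{Rev}=\nu R(p)+\mu pq(\tau)+\rho_{\mathcal R}+\rho_{\mathcal A},\qquad \rho_{\mathcal A}\le\nu+\mu\sigma'/s .$$
The proof of Lemma 5(1) uses only that buyers play thresholds. So the accept price is a constant $a$, and $\bar r\le1$.

**Case 1: $\bar r>p$.** Here $\rho_{\mathcal R}=\mu\bar r(q(\bar r)-q(\tau))$, so
$$\mu pq(\tau)+\rho_{\mathcal R}=\mu\big(R(\bar r)-(\bar r-p)q(\tau)\big).$$

- If $\hat p=0$, this quantity is at most $\mu(1-\sigma')$, and $R(p)\le1-s$. So $\mathrm{Rev}\le\nu(2-s)+\mu(1-\sigma'+\sigma'/s)\le2-s$.
- If $\hat p>0$, then $y$ is bounded, and small fixed prices show that $\rho_{\mathcal R}\ge1-s$. Since also $\rho_{\mathcal R}\le\mu(1-\sigma')$, we get $\mu\sigma'\le s-\nu$. So $\mathrm{Rev}\le1+\rho_{\mathcal A}\le2-\nu(1-s)/s$.

**Case 2: $\bar r\le p$ and $\sigma=0$.** Let $\theta=\min(1,\lim q(p)/s)$. Then $R(p)\le\theta$ and $\rho_{\mathcal A}\le\nu\theta$. Also $\rho_{\mathcal R}=\Lambda(y)\le1-\nu\theta s$. So $\mathrm{Rev}\le1+\nu(2-s)$.

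**Case 3: $\bar r\le p$ and $\sigma>0$.** The only maximizer of $R_{\mathcal R}$ in $[0,p]$ is $p_L$, so $p^{\mathcal R}=p_L$. Indifference at $\tau$ gives $p-p_L=(\tau-a)^+$.

If $a<\tau$, optimality of $a$ requires $\nu R'(a)+\mu q(\tau)\le0$, which forces $a>1/s$ for large $n$. In either event $p-p_L\le H_n-1/s$, so $(p-p_L)y\to0$. By (1), the limit revenue is that of $R(p_L)+\rho_{\mathcal A}$.

- If $\hat p=0$, this is at most $2-s$.
- If $\hat p>0$, then $y=R'(p_L)\le s$ and $q(p)\ge1$. So again $\mu\sigma'\le s-\nu$, and $\mathrm{Rev}\le2-\nu(1-s)/s$.

For our parameters, $2-s=1+\nu(2-s)=14/9$, and $2-\nu(1-s)/s=87/56<14/9$. Trivial continuations earn $1$ in the limit. So every sequence of threshold PBE has $\limsup\mathrm{Rev}/\mathrm{Rev}_S\le7/9$. ∎
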